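# The Exact Approximation Exponent of the Minimum Committee Problem with Given Candidates in Fixed Dimension, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Khachay proved a logarithmic inapproximability bound for the Minimum Committee of Finite Sets (MCFS) problem. We consider the special case in which the ground set is a given finite subset of $\mathbb Q^n$ and the $m$ sets are cut out by homogeneous linear inequalities. For every fixed $n\ge3$, put $\beta=\frac12-\frac1{2(n-1)}$. We prove that, unless $P=NP$, no polynomial time algorithm has ratio $m^{\beta-\varepsilon}$ for any $\varepsilon>0$. Known discrepancy theorems give the ratio $O(m^\beta\log m)$, so this exponent is exact. In dimension three it equals $1/4$. Under the same assumption we obtain the exact exponent for set systems with shatter function $O(s^d)$, for every integer $d\ge2$.

**Key Words.** Minimum Committee Problem, approximation threshold, linear inequalities, fixed dimension, discrepancy, lossless expanders.

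## Introduction

A committee replaces the missing solution of an inconsistent system by several points, a majority of which satisfy each constraint. In pattern recognition these points are classifiers, and one wants a correct vote with few voters. Often the classifiers are linear, the number of features is small, and the voters must come from a given pool. We study this situation.

Khachay [1] reduced SET COVER to the MCFS problem and obtained the lower bound $(1-\varepsilon)\ln(m-1)$ on the approximation ratio. By the later theorem of Dinur and Steurer [2], this bound holds unless $P=NP$. We know of no stronger published bound. In fixed dimension, Khachay and Poberii [3] proved NP-hardness of the related separating committee problem.

The closest result in spirit is due to Charikar, Newman and Nikolov [4]. They showed that it is NP-hard to beat the worst-case discrepancy bounds, including those for bounded shatter functions. We share their idea of amplifying errors by a matrix with a spectral lower bound. Committees present a further difficulty: multiplicities are unbounded, so fractional solutions must be excluded at every scale up to the desired ratio. Polynomial gaps were recently obtained for the closest vector and nearest codeword problems by OpenAI and by Song; see Gao's account [5]. Our Section 2 has a similar purpose, but uses neither these results nor the PCP theorem.

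Our contribution is the lower bound. The matching algorithm is a routine application of discrepancy theory, which Alon, Gonen, Hazan and Moran [6] used in a similar way for majority votes.

## 1 Minimum Committee problem

Let $X=\{x^1,\dots,x^p\}$ and $D_1,\dots,D_m\subseteq X$. Define the matrix $C$ by $c_{ji}=1$ if $x^i\in D_j$, and $c_{ji}=-1$ otherwise. We record a multiset of points by its vector of multiplicities $t\in\mathbb Z_+^p$. It is a *committee* if each $D_j$ contains more than half of its elements, that is, if $Ct\ge\mathbf 1$.

**The MCFS problem:**
*Given $X$ and $D_1,\dots,D_m$, find a committee with the fewest elements.*

**Theorem 1 ([1], with [2]).** *Unless $P=NP$, for no $\varepsilon>0$ does the MCFS problem have a polynomial time algorithm with ratio $(1-\varepsilon)\ln(m-1)$.*

We restrict the instances as follows.

**The MCFS($n$) problem:**
*Given a finite set $X\subset\mathbb Q^n$ and vectors $a_1,\dots,a_m\in\mathbb Q^n$, solve the MCFS problem for $D_j=\{x\in X:(a_j,x)>0\}$.*

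This is the committee improvement problem COMIMP of [1] in dimension $n$; see Remark 1. Our main result is the following.

**Theorem 2.** *Fix $n\ge3$, and put $d=n-1$ and $\beta=\frac12-\frac1{2d}$.*

1. *Unless $P=NP$, for no $\varepsilon>0$ does the MCFS($n$) problem have a polynomial time algorithm with ratio $(m+p)^{\beta-\varepsilon}$.*
2. *The problem has a deterministic polynomial time algorithm with ratio $O(s^\beta\log 2s)$, where $s=\min\{m,p\}$.*

Section 2 constructs an integer program whose gap is almost equal to its number of variables. Section 3 turns it into an instance of MCFS($n$) and then gives the algorithm.

## 2 An auxiliary integer program

**Theorem 3.** *Fix $\delta\in(0,1)$. From a 3-CNF formula one can compute in polynomial time an integer $K$ and a matrix $A$ with entries in $\{0,\pm1\}$. The number $K$ is at least the length of the formula and is polynomial in it. The matrix has at most $K^{1+\delta}$ columns, each with at most $K^\delta$ nonzero entries. Moreover:*

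1. *If the formula is satisfiable, then $Az=0$ for some 0–1 vector $z$ with $z_1=1$.*
2. *If it is not, then every nonnegative integer vector $z$ with $z_1>0$ and $\|Az\|_1\le K^{-\delta}z_1$ has $z_1\ge K$.*

The construction combines a tree of hash values, as in Merkle [7], with the local distributions of Sherali and Adams [8]. The final conditioning argument is in the manner of [9].

### 2.1 Hash functions

Let $F$ be a finite field and $E$ an irreducible polynomial of degree $N$ over $F$. Identify $F^N$ with the polynomials of degree less than $N$. For natural $h,r$ and $s\in F$, define
$$\Gamma_s(f)=\big((f^{h^i}\bmod E)(s)\big)_{i=0}^{r-1}\in F^r .$$

**Theorem 4 (Guruswami, Umans, Vadhan [10]).** *If $S\subseteq F^N$ and $|S|\le h^r$, then*
$$\sum_{s\in F}|\Gamma_s(S)|\ge\big(|F|-(N-1)(h-1)r\big)|S|.$$

Let $\ell$ and $r$ be constants to be chosen later, and let $N$ be a sufficiently large power of two. Put
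$$h=N^{7\ell},\qquad |F|=hN^7,\qquad H=h^r,\qquad \eta=N^{-5}.$$
The field and $E$ can be constructed in deterministic polynomial time [11]. Since $h$ is a power of the characteristic, each $\Gamma_s$ is additive, as observed by Cheraghchi [12]. Writing $\mathbb E_s$ for the average over $s\in F$, we have
$$\mathbb E_s|\Gamma_s(S)|\ge(1-\eta)|S|\qquad(|S|\le H).\tag{1}$$

**Lemma 1.** *Let $\pi$ be a probability distribution on $F^N$, and let $Y_s\subseteq F^r$ satisfy $|Y_s|\le H/4$. There are maps $\psi_s:F^r\to\operatorname{supp}\pi$ such that*
$$\mathbb E_s\,\pi\{x:\psi_s(\Gamma_s(x))\ne x\}\le\eta+2\,\mathbb E_s\,\pi\{x:\Gamma_s(x)\notin Y_s\}.$$

*Proof.* Let $S$ consist of the $x\in\operatorname{supp}\pi$ with $\Gamma_s(x)\in Y_s$ for at least half of all $s$. The mass outside $S$ is at most the second term on the right. An $H$-element subset of $S$ would have average image size at most $H/4+H/2$, contrary to (1). Hence $|S|<H$.

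Let $\psi_s(y)$ be a most probable element of $S$ with hash value $y$. If there is none, take any element of the support. The correctly decoded mass in $S$ is
$$\int_0^\infty|\Gamma_s(\{x\in S:\pi(x)>\theta\})|\,d\theta .$$
By (1), its average is at least $(1-\eta)\pi(S)$. ∎

### 2.2 Computational complexity

Given a formula, introduce one coordinate for each choice of a variable and a pair of distinct clauses containing it. Encode a satisfying assignment of clause $j$ by writing its values in the coordinates that involve clause $j$, and zeros elsewhere. Let $V_j$ be the set of these binary vectors.

After padding with zero coordinates and sets $\{0\}$, we have nonempty sets $V_1,\dots,V_N\subseteq\mathbb F_2^N\subseteq F^N$ with $|V_j|\le8$. We take $N$ at least the length of the formula. The formula is satisfiable exactly when $0\in V_1+\dots+V_N$.

Take a complete binary tree with leaves $1,\dots,N$. For a node $v$, let $W_v$ be the sum of the sets $V_j$ over the leaves below $v$. For each node $v$ and each $s\in F$, introduce a variable $y_{v,s}\in F^r$. Impose three kinds of conditions:

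- $y_{v,s}=y_{u,s}+y_{w,s}$ if $u,w$ are the children of $v$;
- $y_{v,s}=0$ if $v$ is the root;
- $(y_{j,s},y_{j,s'})\in\{(\Gamma_s(x),\Gamma_{s'}(x)):x\in V_j\}$ for each leaf $j$ and all $s,s'$.

For a set $I$ of variables, let $\Sigma_I$ be the set of assignments to $I$ that satisfy all conditions whose variables lie in $I$. Call probability distributions $\mu_I$ on $\Sigma_I$, for $|I|\le5$, *consistent* if for all $J\subseteq I$ the marginal of $\mu_I$ on $J$ is within $\eta$ of $\mu_J$ in the $\ell_1$ norm.

**Lemma 2.** *If the formula is unsatisfiable, then in every consistent family there is a variable whose $H/4$ most probable values have total probability less than $1-\eta$.*

*Proof.* We write $\Pr$ for the probability of an event under $\mu_I$, where $I$ is the set of variables occurring in the event. Using a larger set of at most five variables changes this probability by at most $\eta$.

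Suppose that every $y_{v,s}$ lies in a set $Y_{v,s}$ of size at most $H/4$ with probability at least $1-\eta$. For each node $v$ of height $i$, we construct maps $\psi_{v,s}:F^r\to W_v$ with
$$\mathbb E_{s,s'}\Pr\big[\Gamma_{s'}(\psi_{v,s}(y_{v,s}))\ne y_{v,s'}\big]\le\varepsilon_i,\qquad \varepsilon_i=12\cdot10^i\eta.\tag{2}$$

For a leaf $j$, (1) shows that $\Gamma_s$ is injective on $V_j$ for all but a fraction $8\eta$ of the $s$. Inverting it gives (2).

Now let $v$ have children $u,w$ of height $i$. Fix a value $s_0$ of $s$ for which their two errors in (2) sum to at most $2\varepsilon_i$. Put
$$x=\psi_{u,s_0}(y_{u,s_0})+\psi_{w,s_0}(y_{w,s_0})\in W_v,$$
and let $\pi$ be the distribution of $x$. Apply additivity on the variables $y_{u,s_0},y_{w,s_0},y_{u,s},y_{w,s},y_{v,s}$. This gives
$$\mathbb E_s\Pr[y_{v,s}\ne\Gamma_s(x)]\le\gamma,\qquad\gamma=2\varepsilon_i+3\eta.$$
Consequently $\mathbb E_s\Pr[\Gamma_s(x)\notin Y_{v,s}]\le\gamma+3\eta$. Lemma 1 supplies maps $\psi_{v,s}$ with
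$$\mathbb E_s\Pr[\psi_{v,s}(\Gamma_s(x))\ne x]\le2\gamma+7\eta.$$

The event in (2) does not occur if $y_{v,s}=\Gamma_s(x)$, $y_{v,s'}=\Gamma_{s'}(x)$ and $\psi_{v,s}(\Gamma_s(x))=x$. A union bound on the variables $y_{u,s_0},y_{w,s_0},y_{v,s},y_{v,s'}$ therefore bounds the left side of (2) by
$$4\gamma+11\eta=8\varepsilon_i+23\eta\le\varepsilon_{i+1}.$$

At the root, $\varepsilon_{\log_2N}\le12/N<1/2$. Hence some $x\in V_1+\dots+V_N$ has $\Gamma_{s'}(x)=0$ for more than half of all $s'$. Applying (1) to $\{0,x\}$ gives $x=0$. Thus the formula is satisfiable, a contradiction. ∎

*Proof of Theorem 3.*

1\. The columns of $A$ are the pairs $(I,a)$ with $|I|\le\ell+4$ and $a\in\Sigma_I$. The first column has $I=\emptyset$. For every such $I$, every $J\subsetneq I$ and every $b\in\Sigma_J$, there is a row $(I,J,b)$ with value
$$\sum_{a\in\Sigma_I:\ a|_J=b}z(I,a)-z(J,b).$$

Put $K=(H/8)^\ell$. The number of sets $I$ is at most $N^c$, where $c$ depends on $\ell$ but not on $r$. This also bounds the number of nonzero entries in a column. Further, $|\Sigma_I|\le H^{(1+1/\ell)(\ell+4)}$.

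Choose $\ell$ with $(1+1/\ell)(1+4/\ell)\le1+\delta/2$. Then choose $r$ with $N^{c+1}\le K^{\delta/2}$ and $K^{-\delta}\le\eta^{\ell+1}$. The size bounds follow for large $N$.

2\. Suppose that $x_j\in V_j$ and $\sum_jx_j=0$. Let $y_{v,s}$ be the value of $\Gamma_s$ at the sum of the $x_j$ below $v$. This assignment satisfies all conditions, and the indicators of its restrictions form the required vector $z$.

3\. Let the formula be unsatisfiable and let $z$ be as in the second assertion. Define $e(I,a)$ as the sum of the absolute values of all rows $(I',J,b)$ with $J\supseteq I$ and $b|_I=a$. For $i=0,\dots,\ell$ we find a pair $(I,a)$ with $|I|=i$ and
$$0<z(I,a)\le(8/H)^iz_1,\qquad e(I,a)\le\eta^{\ell+1}(2/\eta)^iz(I,a).\tag{3}$$
The empty set serves for $i=0$.

Suppose that (3) holds for some $i<\ell$, and write $\zeta=z(I,a)$. Then $e(I,a)\le\eta\zeta/4$. For $|J|\le5$, take the assignments in $\Sigma_{I\cup J}$ that extend $a$, with their weights $z$, and restrict them to $J$. The resulting measures agree under marginalization up to $e(I,a)$ in $\ell_1$. In particular, their masses lie in $[\zeta/2,2\zeta]$. After normalization the disagreement is at most $4e(I,a)/\zeta\le\eta$, so they form a consistent family.

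Let $y$ be the variable given by Lemma 2. It is not in $I$, because variables in $I$ take a single value. Discard the $H/4$ largest of the numbers $z(I\cup\{y\},(a,b))$. Each remaining number is at most $8\zeta/H$, and their sum is at least $\eta\zeta/2$. Also
$$\sum_be(I\cup\{y\},(a,b))\le e(I,a).$$
By averaging, some remaining $b$ gives (3) for $i+1$.

For $i=\ell$, the positive integer $z(I,a)$ is at most $z_1/K$. Hence $z_1\ge K$. ∎

## 3 Minimum Committee of Finite Sets problem in fixed dimension

Fix $d=n-1\ge2$. In Sections 3.1 and 3.2, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$, the norm $\|\cdot\|$ is Euclidean, and the formula is assumed sufficiently long.

### 3.1 Inequalities on a grid

Let $G=\{0,\dots,Q-1\}^d$. For $t\in\mathbb R^G$ and $S\subseteq G$, put $t(S)=\sum_{x\in S}t(x)$. Let $M_i$ be the orthogonal projection that averages $t$ along the $i$-th coordinate.

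A *slab* is the part of $G$ between two parallel rational hyperplanes. After a small shift we may assume that these hyperplanes avoid $G$. A *test* $v$ is a sum of indicators of slabs with signs $\pm1$. Its *length* $|v|$ is the number of summands.

The next lemma is a variant of Alexander's lower bound for halfspaces [13], proved by the Fourier method of Roth and Beck [14]. The additional feature we need is that the tests vanish exactly on a prescribed subspace. To keep their number small we use the following result.

**Theorem 5 (Batson, Spielman, Srivastava [15]).** *Given a list of vectors $w_i\in\mathbb Q^L$, one can find in deterministic polynomial time weights $\lambda_i\ge0$, of which $O(L)$ are nonzero, such that for all $x\in\mathbb R^L$*
$$\sum_i(w_i,x)^2\le\sum_i\lambda_i(w_i,x)^2\le10\sum_i(w_i,x)^2 .$$

**Lemma 3.** *For large $Q$ and each $i\le d$, one can construct, in time polynomial in $Q$, a family of $O(Q^d)$ tests $v$ of length $O(1)$ such that $M_iv=0$ and*
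$$\|t-M_it\|^2\le O(Q)\max_v(v,t)^2\qquad(t\in\mathbb R^G).$$

*Proof.* By symmetry let $i=d$. Write $x=(x',x_d)$ and read the last coordinate modulo $Q$.

1\. Choose $\alpha\in[0,1)^{d-1}$, $b\in[0,Q)$ and $j\in\{1,\dots,Q\}$ uniformly and independently. Put
$$W(\alpha,b,j)=\{(x',\lfloor(\alpha,x')+b\rfloor+l):\ x'\in\{0,\dots,Q-1\}^{d-1},\ 1\le l\le j\}.$$
A point of $G$ lies in this set exactly when $x_d-(\alpha,x')-b\in(0,j]+Q\mathbb Z$. So the set is a disjoint union of at most $d+1$ slabs. It has exactly $j$ points over every $x'$. Therefore
$$v=\mathbf 1_{W(\alpha,b,j)}-\mathbf 1_{W(0,0,j)}$$
satisfies $M_dv=0$.

Fix $j$, and put
$$g_{x'}(a)=\sum_{l=1}^jt(x',a+l),\qquad f_{x'}(a)=g_{x'}(a)-g_{x'}(a-1)=t(x',a+j)-t(x',a).$$
Write $\mathrm e(\theta)=\exp(2\pi\mathrm i\theta)$ and $\hat f(\nu)=Q^{-1}\sum_{a=0}^{Q-1}f(a)\mathrm e(-\nu a/Q)$.

Up to a term independent of $b$, the value $(v,t)$ equals $\sum_{x'}g_{x'}(\lfloor(\alpha,x')+b\rfloor)$. This is a $Q$-periodic function of $b$. Integration over unit intervals shows that its Fourier coefficient at an integer $\nu\ne0$ is
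$$\frac{Q}{2\pi\mathrm i\nu}\sum_{x'}\hat f_{x'}(\nu)\,\mathrm e\big(\nu(\alpha,x')/Q\big).$$

Apply Bessel's inequality with the frequencies $Q\le\nu<2Q$. For each such $\nu$, the exponentials belonging to different $x'$ are orthogonal on the cube $\alpha\in[0,Q/\nu)^{d-1}$, which has volume at least $2^{1-d}$. Hence
$$\mathbb E_{\alpha,b}(v,t)^2\ge\frac{2^{1-d}}{16\pi^2}\sum_{x'}\sum_{\nu=Q}^{2Q-1}|\hat f_{x'}(\nu)|^2=\frac{2^{1-d}}{16\pi^2Q}\sum_{x'}\|f_{x'}\|^2 .$$
The average of $\sum_{x'}\|f_{x'}\|^2$ over $j$ is $2\|t-M_dt\|^2$. Thus
$$\mathbb E(v,t)^2\ge\Omega(1/Q)\,\|t-M_dt\|^2.\tag{4}$$

2\. Round $b$ and the coordinates of $\alpha$ down to multiples of $Q^{-2d-2}$. For each $x'$, the floor changes with probability at most $dQ^{-2d-1}$. So $v$ changes with probability at most $dQ^{-d-2}$. Since $M_dv=0$, we always have $(v,t)^2\le Q^d\|t-M_dt\|^2$. The left side of (4) therefore changes by at most $dQ^{-2}\|t-M_dt\|^2$. Thus (4) remains true for the uniform distribution on an explicit list of $Z=Q^{O(1)}$ tests.

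Apply Theorem 5 to the vectors obtained by appending a coordinate 1 to these tests. Evaluating at the last unit vector shows that the weights sum to at most $10Z$. Evaluating at $t$ with a zero appended then gives $\mathbb E(v,t)^2\le10\max(v,t)^2$, where the maximum is over the $O(Q^d)$ tests of nonzero weight. ∎

Take $K$ and $A$ from Theorem 3. Add zero columns so that the number $R$ of columns is a power of two in $[K^{1+\delta},2K^{1+\delta})$. Let $Q$ be the least power of two with $Q^{d-1}\ge R^2K^{6\delta}$. Put $P=Q^d/R$ and $u=\lfloor d/2\rfloor$. Then
$$QR/P\le K^{-6\delta},\qquad Q^d=O\big(K^{(1+4\delta)/\beta}\big).\tag{5}$$

Order $G$ by the linear function $\sum_ix_iQ^{i-1}$. Every interval in this order is a slab. Split $G$ into consecutive *classes* $G_1,\dots,G_R$ of size $P$, and split the classes into consecutive *cells* of size $Q^u$. This is possible because $P\ge Q^{(d+1)/2}$ and all sizes are powers of two. Within a cell, exactly the first $u$ coordinates vary.

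We use the following tests, whose total length is $O(Q^d)$:

- (a) the tests of Lemma 3 for $i=1,\dots,u$;
- (b) for every cell, its indicator minus that of the first cell of its class;
- (c) for every nonzero row $j$ of $A$, the test $\sum_yA_{jy}\mathbf 1_{G_y}$.

Define $T$ by $2^T=Q^{3d}$. Consider the following system in the unknowns $t\in\mathbb Z_+^G$ and $k,\omega_0,\dots,\omega_T\in\mathbb R$:
$$\pm(v,t)<|v|\,k\ \ \text{for every test }v,\qquad \frac P{64}\,k<t(G_1)<\omega_0,\qquad 2\omega_{i-1}<\omega_i\ \ (1\le i\le T).\tag{6}$$

**Lemma 4.** *If the formula is unsatisfiable, every solution of (6) has $\omega_T-\omega_{T-1}>2^{T-2}PK$.*

*Proof.* Put $\tau_y=t(G_y)/P$. By (6), $0<k<64\tau_1$. Tests (a) give
$$\|t-M_1\cdots M_ut\|\le\sum_{i\le u}\|t-M_it\|=O(k\sqrt Q).$$
The vector $M_1\cdots M_ut$ consists of the averages of $t$ over cells. By tests (b), each differs from the average over its class by at most $4k/Q^u$. These differences have norm at most $4kQ^{d/2-u}\le4k\sqrt Q$. Therefore
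$$\sum_y\sum_{x\in G_y}(t(x)-\tau_y)^2=O(Qk^2).$$

Let $z_y\ge0$ be an integer nearest to $\tau_y$. Since $t$ is integral, $P\|z-\tau\|^2=O(Qk^2)$. By the Cauchy–Schwarz inequality and (5),
$$\|z-\tau\|_1=O\big(k\sqrt{QR/P}\big)=O(K^{-3\delta}\tau_1).$$
In particular, $\tau_1/2\le z_1\le2\tau_1$.

Tests (c) give $\|A\tau\|_1\le RK^\delta k/P=O(K^{-5\delta}\tau_1)$. Hence
$$\|Az\|_1\le\|A\tau\|_1+K^\delta\|z-\tau\|_1=O(K^{-2\delta}z_1)\le K^{-\delta}z_1 .$$
Theorem 3 gives $z_1\ge K$, so $\omega_0>P\tau_1\ge PK/2$. Finally, $\omega_T-\omega_{T-1}>\omega_{T-1}\ge2^{T-1}\omega_0$. ∎

### 3.2 Approximation threshold

It remains to express (6) by majority votes without raising the dimension.

**Lemma 5.** *One can construct in polynomial time an instance of MCFS($n$) with $m+p=O(Q^d)$ such that:*

1. *every committee with $q$ elements yields a solution of (6) with $\omega_T-\omega_{T-1}\le q$;*
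2. *if the formula is satisfiable, there is a committee with $O(2^TP)$ elements.*

*Proof.*

1\. *Elementary inequalities.* A *lower set* is the part of $G$ below the graph $x_d=\varphi(x')$ of a rational affine function, where the graph avoids $G$. Every slab is a difference of two nested lower sets; if its hyperplanes are vertical, tilt them slightly.

A *term* is a real unknown or an expression $t(L)$ with $L$ a lower set. Write each inequality of (6) as "sum of terms $<$ sum of terms", repeating terms in place of coefficients. Both sides are nonempty, and together they have at least three terms. The two sides contain equally many terms of the form $t(L)$. The whole system has $O(Q^d)$ terms.

Replace each occurrence of $t(L)$ by a new unknown, required to be greater than $t(L)$ on the left side and smaller on the right side. While more than three terms remain, replace the sum of two terms on one side by a new unknown in the same way. We obtain $O(Q^d)$ *elementary* inequalities of the forms
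$$\sigma(\xi-t(L))>0,\qquad \sigma(\xi'+\xi''-\xi)>0\qquad(\sigma=\pm1).\tag{7}$$
They imply (6). They still imply (6) if one common constant is added to all terms $t(L)$, because that constant cancels.

2\. *Sites and wires.* In the plane of the coordinates $(x_1,x_d)$ in $\mathbb R^d$, take six *sites*
$$s_0=(0,0),\quad s_1=(1,0),\quad s_2=(2,1),\quad s_3=(3,5),\quad s_4=(4,5),\quad s_5=(5,5).$$
Consider the six *types*
$$\{0,1\},\quad\{1,2\},\quad\{2,3\},\quad\{2,4\},\quad\{1,5\},\quad\{3,4,5\}.$$
The sites of each type lie on a nonvertical line that contains no other site.

Let $\rho$ be a small positive rational constant. For $1\le i\le5$, *wire* $i$ is the vertical segment of length $2\rho$ centered at $s_i$. We shall choose finitely many distinct interior points of each wire, called *marks*. Each mark also serves as an unknown.

Move the grid to site 0 by the map $(x',x_d)\mapsto(\rho x'/Q,\rho'x_d)$, transforming the graphs of the lower sets with it. Choose $\rho'>0$ so small that the grid has height below $\rho$, and that all these graphs have height in $(-\rho/2,\rho/2)$ over $s_0$ and $s_1$.

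Give each real unknown of (7) a mark on wire 2. For each inequality of the first form in (7), let $\mu_1$ be the point where the graph defining $L$ meets wire 1. Small vertical shifts of the graphs make these marks distinct without changing the lower sets. Introduce the conditions
$$\sigma(\xi+\mu_1)>0,\qquad-\sigma(t(L)+\mu_1)>0.\tag{8}$$

For each inequality of the second form, take new marks $\mu_1,\mu_3,\mu_4,\mu_5$ on wires $1,3,4,5$, the last three at the same height. Introduce the conditions
$$\begin{gathered}\sigma(\xi'+\mu_3)>0,\qquad\sigma(\xi''+\mu_4)>0,\qquad-\sigma(\xi+\mu_1)>0,\\ \sigma(\mu_1+\mu_5)>0,\qquad-\sigma(\mu_3+\mu_4+\mu_5)>0.\end{gathered}\tag{9}$$
In both cases the left sides add up to the left side of the elementary inequality.

Each condition says that a sum, with one term from each site of some type, has a prescribed sign. We attach a hyperplane $x_d=\varphi(x')$ to it. For type $\{0,1\}$, take the graph defining $L$. For the other types, take the affine function of $x_1$ whose graph passes through the marks involved. If $\rho$ is small enough, the $\rho$-neighborhood, in the maximum norm, of any site outside the type lies strictly on one side of this hyperplane. That side depends only on the site and the type.

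3\. *The instance.* A point $x\in\mathbb Q^d$ with sign $\pm$ stands for the vector $\pm(x,1)\in\mathbb Q^n$. The set $X$ consists of:

- the grid points, with sign $+$;
- one point with sign $-$ at height $\rho$ above $s_0$;
- two points of opposite signs, at one interior location of each piece into which the marks cut a wire.

For a condition with prescribed sign $\sigma'$ and hyperplane $x_d=\varphi(x')$, define $a_j$ by $(a_j,(x,1))=\sigma'(\varphi(x')-x_d)$. No point lies on any of these hyperplanes. We have $m+p=O(Q^d)$, and all coordinates can be chosen with polynomial bit length.

Given a multiset, define the *charge* of a region as the sum of the signed multiplicities of its points. The multiset has a majority in $D_j$ exactly when
$$\sigma'\big(\text{charge below the hyperplane}-\tfrac12\,\text{total charge}\big)>0.$$
Let $t$ be the vector of multiplicities on the grid. Let the value of a mark be the charge of the part of its wire below it. The majority requirement for a condition of type $I$ then becomes
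$$\sigma'(\text{sum of the terms of the condition}+E_I)>0.\tag{10}$$
Here $E_I$ is a linear combination of the total charges at the six sites, and it depends only on the type $I$.

4\. *From a committee to a solution.* Given a committee, solve the six equations $\sum_{i\in I}c_i=E_I$ for real $c_0,\dots,c_5$. This system is nonsingular. Indeed, in the homogeneous case the first five equations give $c_1=c_3=c_4=-c_2$ and $c_0=c_5=c_2$, and the last gives $c_2=0$.

Add $c_i$ to the values of all marks on wire $i$, and add $c_0$ to all terms $t(L)$. By (10), conditions (8) and (9) now hold, and hence so does (7). By step 1 we obtain a solution of (6). The unknowns $\omega_T$ and $\omega_{T-1}$ are marks on the same wire. Their difference is, up to sign, the charge between them, so it is at most $q$.

5\. *From a satisfying assignment to a committee.* Take $z$ from the first assertion of Theorem 3, and put
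$$t=\sum_yz_y\mathbf 1_{G_y},\qquad k=30,\qquad\omega_i=2^{i+1}P-30.$$
Every test vanishes on $t$, and $t(G_1)=P$. Each inequality of (6), written as in step 1, holds with a margin of at least ten times its number of terms:

- a test inequality has $3|v|$ terms and margin $30|v|$;
- the inequality $(P/64)k<t(G_1)$ has $P/64+2$ terms and margin $34P/64$;
- each remaining inequality has three terms and margin at least 30.

Spend a margin of 5 on each replacement in step 1. This gives an integer solution of (7) with all margins at least 5. Give the new marks in (8) and (9) integer values that make every left side but the last equal to 1. The last is then positive as well.

The total absolute value of all marks is $O(2^TP)$. Indeed, the unknowns $\omega_i$ and the doubling inequalities contribute a geometric sum of this order. Each of the other $O(Q^d)$ marks has absolute value $O(Q^{2d})$, and $Q^{3d}=2^T$.

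On each wire, list the values of the marks from bottom to top, and add a zero at both ends. Realize the consecutive differences as the charges of the pieces. Give the negative point at site 0 multiplicity $t(G)$. Every site now has total charge zero, so all $E_I$ vanish and (10) holds. The resulting committee has $O(2^TP)$ elements. ∎

*Proof of Theorem 2, part 1.* We may assume $\varepsilon<\beta$. Take $\delta=\varepsilon/4$. By Lemmas 4 and 5, a satisfiable formula gives a committee with $O(2^TP)$ elements, while an unsatisfiable formula gives none with at most $2^{T-2}PK$ elements. By (5),
$$(m+p)^{\beta-\varepsilon}=O\big(K^{(1+\varepsilon)(1-\varepsilon/\beta)}\big)=o(K).$$
Run the supposed algorithm for its polynomial time bound, and check whether it returns a committee with at most $2^{T-2}PK$ elements. This decides 3-SAT. ∎

**Remark 1.** In the COMIMP problem one may wish the given list of candidates to be a committee already. The lower bound holds under this requirement too. Let $y$ be an optimal solution of program (11) below. If there is none, or if its value exceeds the polynomial bound of Lemma 5(2), the formula is unsatisfiable. Otherwise the multiplicities $\lfloor(p+1)y_i\rfloor+1$ define a committee of polynomial size that contains every candidate.

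### 3.3 Approximation algorithm

The *shatter function* of a set system, at $s$, is the largest number of distinct intersections of its sets with a set of $s$ points. The *discrepancy* of a coloring $\chi$ by $\pm1$ is the maximum of $|\sum_{x\in D}\chi(x)|$ over the sets $D$.

**Theorem 6 (Matoušek [16]).** *Fix $c$ and $d>1$. A set system on $p$ points with shatter function at most $cs^d$ has a coloring of discrepancy $O(p^{1/2-1/(2d)})$.*

**Theorem 7 (Bansal [17]; Bansal, Spencer [18]).** *Suppose that every restriction of a system of $m$ sets on $p$ points has a coloring of discrepancy at most $\lambda$. Then a coloring of discrepancy $O(\lambda\log 2mp)$ can be found in deterministic polynomial time.*

An arrangement of $s$ hyperplanes through the origin of $\mathbb R^n$ has $O(s^{n-1})$ faces. So in an instance of MCFS($n$), the system $D_1,\dots,D_m,X$ has shatter function $O(s^d)$. Now let $s=\min\{m,p\}$. Applying Theorems 6 and 7 to the distinct intersections, we can color any set of at most $s$ points with discrepancy at most an integer $\Delta=O(s^\beta\log2s)$. We use the rounding method of Lovász, Spencer and Vesztergombi [19].

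**Algorithm.**

*Step 1.* Find an optimal vertex $y$ of the linear program
$$\min\Big\{\sum_iy_i:\ Cy\ge\mathbf 1,\ y\ge0\Big\}.\tag{11}$$
If the program is infeasible, report that there is no committee.

*Step 2.* Multiply $y$ by $3\Delta+2$. Round its coordinates down to multiples of $2^{-J}$, where $J=\lceil\log_2s\rceil$.

*Step 3.* For $j=J,\dots,1$, find a coloring $\chi$ of discrepancy at most $\Delta$ of the coordinates that are odd multiples of $2^{-j}$. Change its sign, if necessary, so that its sum is nonpositive. Add $2^{-j}\chi$ to these coordinates.

*Step 4.* Return the resulting vector $t$.

*Proof of Theorem 2, part 2.* The vertex has at most $s$ nonzero coordinates, and the support never grows. The output is a nonnegative integer vector. Rounding in Step 2 changes each coordinate of $Cy$ by at most 1. Every row of $C$ has the form $2\cdot\mathbf 1_D-\mathbf 1_X$, so iteration $j$ changes each such coordinate by at most $3\Delta2^{-j}$. Hence $Ct\ge\mathbf 1$.

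No rounding increases the sum of the coordinates, and the value of (11) is at most the size of a minimum committee. The ratio is therefore at most $3\Delta+2$. ∎

The algorithm uses only the bound on the shatter function, and the hard instances satisfy this bound. We obtain two corollaries.

**Corollary 1.** *Fix an integer $d\ge2$ and a sufficiently large constant $c$. Both assertions of Theorem 2 hold for the MCFS problem on set systems with shatter function at most $cs^d$.*

**Corollary 2.** *Fix $n\ge3$. On set systems of VC dimension at most $n$, the MCFS problem can be approximated in polynomial time with ratio $O(m^{1/2-1/(2n)}\log2m)$. Unless $P=NP$, the ratio $m^{1/2-1/(2n-2)-\varepsilon}$ is unattainable for every $\varepsilon>0$.*

*Proof.* By Sauer's lemma such systems have shatter function $O(s^n)$. Homogeneous open halfspaces in $\mathbb Q^n$ have VC dimension $n$. ∎

## Conclusion

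Unless $P=NP$, the approximation exponent of the MCFS($n$) problem is exactly $\frac12-\frac1{2(n-1)}$ for every fixed $n\ge3$. Thus the logarithmic bound of Theorem 1 is replaced by a polynomial one already in dimension three, and the exponent tends to $1/2$ as the dimension grows.

The lower bound uses the fact that the candidates are given. It does not determine the exponent for the MCLE problem of [1], where the members of a committee may be arbitrary vectors.
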